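\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\calL}{\mathcal{L}}

\begin{document}

\title[A Short Proof of the Refined Mean Field Approximation]{A Short
  Proof of the Refined Mean Field Approximation for Smooth Synchronous
  Population Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Consider $N$ objects that move simultaneously on a finite state
  space, with transition probabilities that depend continuously on
  their empirical distribution. Gast, Latella and Massink computed the
  $1/N$ term of the expected error of the mean field approximation at
  a fixed time. Their theorem assumes that the mean field map and the
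  performance indicator are twice continuously differentiable, and
  that the initial condition has a deterministic limit.

  We give a short, elementary proof of this theorem under the same
  assumptions. The triangle inequality bounds the fourth moment of the
  rescaled error. Given this bound, Taylor's formula shows that the
  first two moments obey the recursions of the theorem up to vanishing
  terms. The same one-step estimate gives the steady-state refinement
  when the mean field map has an exponentially stable global
  attractor.
\end{abstract}

\maketitle

\section{Introduction}

Large populations of interacting objects appear in models of
communication networks, epidemics and collective behaviour. Their state
spaces are usually too big for exact computation, so one replaces the
random vector $M(t)$ of the proportions of objects in each state by a
deterministic trajectory. When all objects move at each tick of a
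common clock, this \emph{mean field approximation} is obtained by
iterating a map $\Phi$ of the simplex.

For a population of size $N$, the approximation is biased. Gast,
Latella and Massink \cite[Theorem~1]{GLM} found the leading term of the
bias. If $\Phi$ and $h$ are of class $C^2$ and $M(0)$ converges weakly
to a point $\mu(0)$, then for each fixed $t$
\begin{equation}\label{eq:main}
  \lim_{N\to\infty}N\,\E\big[h(M(t))-h(\Phi_t(M(0)))\big]
  =Dh(\mu(t))V_t+\tfrac12D^2h(\mu(t))\cdot W_t .
\end{equation}
Here $\Phi_t$ is the $t$-th iterate of $\Phi$,
$\mu(t)=\Phi_t(\mu(0))$, and $(V_t,W_t)$ solves a linear recursion.
Correcting the approximation by this term gives the \emph{refined} mean
field approximation.

\paragraph*{Contributions}
We give a simpler proof of \eqref{eq:main}, with no additional
assumption.

The proof in \cite{GLM} is an induction on a statement about all test
functions, in which $h$ is replaced by $h\circ\Phi$ at each step. It
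rests on five lemmas. The Taylor remainder is handled by Hoeffding's
inequality, and a law of large numbers is proved by a separate
induction. The recursion for $(V_t,W_t)$ appears at the end, after
differentiating $h\circ\Phi$ twice and regrouping the resulting
tensors.

We follow the rescaled error $Z_t=\sqrt N\,(M(t)-\Phi_t(M(0)))$
instead. Since $\Phi$ is Lipschitz, with some constant $L$, the
$L^4$ norm of this error satisfies
\[
  \|Z_{t+1}\|_4\le L\|Z_t\|_4+2 .
\]
This one inequality replaces both the concentration bound and the law
of large numbers. The quantities $V_t$ and $W_t$ are then the limits of
$\sqrt N\,\E[Z_t]$ and $\E[Z_tZ_t^\top]$, and their recursion is read
off from one step of the chain. No composite function is
differentiated, and $h$ takes no part in the induction. The whole proof
is in Section~\ref{ssec:proof-main}, and it uses no result of
\cite{GLM}.

When $\Phi$ is $C^2$ and has an exponentially stable global attractor,
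the same one-step lemma yields the steady-state refinement
\cite[Theorem~2]{GLM}, in the form stated in
Section~\ref{ssec:steady}. We need neither a Poisson equation nor a
prior convergence theorem for stationary distributions.

\paragraph*{Related work}
The model and its mean field limit are those of \cite{LMM}. The $1/N$
refinement was developed in continuous time by Gast and Van Houdt
\cite{GVH}, and was taken to the next order in \cite{GBT}. The two
theorems proved below are due to \cite{GLM}, which contains the only
earlier proof of \eqref{eq:main} under these assumptions that we know
of.

The ingredients of our argument are classical. Expanding an expectation
and controlling the remainder by a higher moment is the delta method
for moments \cite{Cramer,Oehlert}. Our treatment of the remainder is
the one familiar from the theorems of Bernstein and Voronovskaya on
polynomial approximation \cite{Lorentz}. Splitting the error into a
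propagated part and fresh sampling noise is standard in central limit
theorems for such chains \cite{BP,DelMoral,GG}.

Several works use moment equations in a similar spirit. Armbruster
\cite{Armbruster} derives the unrefined continuous-time limit from the
first two moments and Taylor's formula. For synchronous populations, Fu
and Dubey \cite[Proposition~1]{FD} sketch a derivation of the
covariance recursion by conditioning and linearisation. This is the
computation behind our Equation~\eqref{eq:w}; their proposition does
not give the $1/N$ term of the mean. In steady state, fourth-moment
bounds and Lyapunov equations are used to compute biases by Dieuleveut,
Durmus and Bach \cite{DDB} for stochastic gradient descent, and by Ying
\cite{Ying} for heterogeneous continuous-time populations. Our
contribution is to show that these tools give a complete and short
proof of the theorems of \cite{GLM}, with only $C^2$ regularity and
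with no rate of convergence for the initial condition.

\paragraph*{Outline}
Section~\ref{sec:prelim} fixes the notation and the model.
Section~\ref{sec:results} states the two theorems and then proves them.
Section~\ref{sec:example} writes out the moment equations of a
two-state model, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Vectors are columns, $e_1,\dots,e_n$ is the standard basis of $\R^n$,
and $\U=\{m\in[0,1]^n:\sum_im_i=1\}$. We write $|\cdot|$ for the
Euclidean norm of the entries of a vector, matrix or tensor. For a
random vector $Y$, we set $\|Y\|_q=(\E|Y|^q)^{1/q}$.

For $f:\U\to\R^p$, the Jacobian is $Df$ and the tensor of second
derivatives is $D^2f$. If $Q$ is an $n\times n$ matrix, then
$D^2f\cdot Q$ is the vector with coordinates
$\sum_{j,k}(\partial_j\partial_kf_i)\,Q_{jk}$. We say that $f$ is $C^2$
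if it is twice differentiable and $D^2f$ is continuous on $\U$. In that
case $f$, $Df$ and $D^2f$ are bounded and uniformly continuous on $\U$.
Taylor's formula will only be applied along segments of $\U$.

\subsection{Synchronous Mean Field Model}

Let $m\mapsto\K(m)$ be a continuous map from $\U$ to the $n\times n$
stochastic matrices, not depending on $N$. Object $k\in\{1,\dots,N\}$
has state $X_k(t)\in\{1,\dots,n\}$ at time $t=0,1,\dots$, and the
\emph{occupancy measure} is
\[
  M(t)=\frac1N\sum_{k=1}^Ne_{X_k(t)} .
\]
Given the history up to time $t$, the objects move independently, and
an object in state $i$ goes to state $j$ with probability
$\K_{ij}(M(t))$. Thus $M$ is a Markov chain on
$\U_N=\U\cap\frac1N\mathbb{Z}^n$. We leave its dependence on $N$
implicit, and we write $\E_m$ for expectations when $M(0)=m$.

Let $\kappa_i(m)\in\U$ be the $i$-th row of $\K(m)$, written as a
column, and put
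\[
  \Phi(m)=\sum_{i=1}^nm_i\,\kappa_i(m),\qquad
  \Gamma(m)=\sum_{i=1}^nm_i
  \big(\operatorname{diag}\kappa_i(m)-\kappa_i(m)\kappa_i(m)^\top\big).
\]
In coordinates, $\Gamma_{jj}=\sum_im_i\K_{ij}(1-\K_{ij})$ and
$\Gamma_{jk}=-\sum_im_i\K_{ij}\K_{ik}$ for $j\ne k$. The function
$\Gamma$ is continuous. The iterates of $\Phi$ are
$\Phi_0=\mathrm{id}$ and $\Phi_{t+1}=\Phi\circ\Phi_t$.

As in \cite[Section~3.1]{GLM}, we assume throughout that $\Phi$ is
$C^2$. We fix a bound $L\ge1$ for $|D\Phi|$ on $\U$. Since $\U$ is
convex, $\Phi$ is $L$-Lipschitz.

\section{The Refined Approximation Theorems}\label{sec:results}

\subsection{First Result: Transient Behaviour}

For $m\in\U$, let $A_t=D\Phi(\Phi_t(m))$ and $B_t=D^2\Phi(\Phi_t(m))$.
Define vectors $V_t=V_t(m)$ and matrices $W_t=W_t(m)$ by $V_0=0$,
$W_0=0$ and
\begin{equation}\label{eq:VW}
  V_{t+1}=A_tV_t+\tfrac12B_t\cdot W_t,\qquad
  W_{t+1}=A_tW_tA_t^\top+\Gamma(\Phi_t(m)).
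\end{equation}
They are continuous functions of $m$.

\begin{theorem}[{\cite[Theorem~1]{GLM}}]\label{theo:main}
  Let $\Phi$ and $h:\U\to\R^p$ be $C^2$, and let $M(0)$ converge weakly
  to a point $\mu(0)\in\U$ as $N\to\infty$. Then for every $t\ge0$,
  \[
    \lim_{N\to\infty}N\,\E\big[h(M(t))-h(\Phi_t(M(0)))\big]
    =Dh(\mu(t))V_t+\tfrac12D^2h(\mu(t))\cdot W_t,
  \]
  where $\mu(t)=\Phi_t(\mu(0))$, $V_t=V_t(\mu(0))$ and
  $W_t=W_t(\mu(0))$.
\end{theorem}

The proof, given in Section~\ref{ssec:proof-main}, treats the first two
moments before it treats $h$. On the way it gives the following
expansions.

\begin{coro}\label{coro:moments}
  Let $\Phi$ be $C^2$ and fix $t$. Uniformly in the starting point
  $m\in\U_N$,
  \[
    \E_m[M(t)]=\Phi_t(m)+\frac{V_t(m)+o(1)}N,\qquad
    \operatorname{cov}_m(M(t))=\frac{W_t(m)+o(1)}N .
  \]
\end{coro}

\subsection{Second Result: Steady-State}\label{ssec:steady}

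Following \cite{GLM}, we call $\mu(\infty)\in\U$ an
\emph{exponentially stable attractor} if two conditions hold:
\begin{itemize}
\item $\Phi_t(m)\to\mu(\infty)$ for every $m\in\U$;
\item there are $a,b>0$ and a neighbourhood $O$ of $\mu(\infty)$, open
  in $\U$, such that
  $|\Phi_t(m)-\mu(\infty)|\le ae^{-bt}|m-\mu(\infty)|$ for all $m\in O$
  and $t\ge0$.
\end{itemize}
Let $H=\{u\in\R^n:\sum_iu_i=0\}$. We identify $H\otimes H$ with the
space of $n\times n$ matrices whose rows and columns all sum to zero.

\begin{theorem}[{cf.\ \cite[Theorem~2]{GLM}}]\label{theo:steady}
  Let $\Phi$ be $C^2$ with an exponentially stable attractor
  $\mu(\infty)$. Put $A_\infty=D\Phi(\mu(\infty))$ and
  $B_\infty=D^2\Phi(\mu(\infty))$.
  \begin{itemize}
  \item[(i)] The system
    \[
      V=A_\infty V+\tfrac12B_\infty\cdot W,\qquad
      W=A_\infty WA_\infty^\top+\Gamma(\mu(\infty))
    \]
    has exactly one solution $(V_\infty,W_\infty)$ in
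    $H\times(H\otimes H)$. For every $m\in\U$, the pair
    $(V_t(m),W_t(m))$ converges to it.
  \item[(ii)] Let $h:\U\to\R^p$ be twice differentiable, and put
    \begin{align*}
      \beta_N(t)&=N\,\E\big[h(M(t))-h(\Phi_t(M(0)))\big],\\
      \beta&=Dh(\mu(\infty))V_\infty
             +\tfrac12D^2h(\mu(\infty))\cdot W_\infty .
    \end{align*}
    For any initial distributions,
    $\lim_{N\to\infty}\limsup_{t\to\infty}|\beta_N(t)-\beta|=0$. For
    any stationary distributions $\pi_N$ of $M$, we have
    $N\big(\int h\,d\pi_N-h(\mu(\infty))\big)\to\beta$.
  \item[(iii)] If moreover $h$ and $M(0)$ satisfy the assumptions of
    Theorem~\ref{theo:main}, then
    $\lim_{t\to\infty}\lim_{N\to\infty}\beta_N(t)=\beta$.
  \end{itemize}
\end{theorem}

We have written out the standing assumptions of \cite{GLM} where they
are used, and the wording differs from theirs in two further respects.
First, we name the space in which the solution is unique. If the rows
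of $\K(m)$ also sum to one for $m$ outside $\U$, then $I-A_\infty$ is
singular on $\R^n$. The formula
$V_\infty=\frac12(I-A_\infty)^{-1}(B_\infty\cdot W_\infty)$ must
therefore be read on $H$. Second, the upper limit in (ii) lets us
dispense with uniqueness of $\pi_N$ and with aperiodicity. Whenever
$\lim_t\beta_N(t)$ exists, (ii) and (iii) say that the two limits
commute.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{theo:main}}\label{ssec:proof-main}

The first lemma describes the noise created by one step. The second
describes how one step changes the moments of the error.

\begin{lemma}\label{lem:noise}
  The vector $\xi_t=\sqrt N\,\big(M(t+1)-\Phi(M(t))\big)$ satisfies
  \[
    \E[\xi_t\mid M(t)]=0,\qquad
    \E[\xi_t\xi_t^\top\mid M(t)]=\Gamma(M(t)),\qquad
    \|\xi_t\|_4\le2 .
  \]
\end{lemma}

\begin{proof}
  Condition on the states of all objects at time $t$. Then
  $\xi_t=N^{-1/2}\sum_kY_k$, where the vectors
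  $Y_k=e_{X_k(t+1)}-\kappa_{X_k(t)}(M(t))$ are independent and centred,
  and $|Y_k|^2\le2$. Each of the $NM_i(t)$ objects in state $i$
  contributes the covariance
  $\operatorname{diag}\kappa_i-\kappa_i\kappa_i^\top$. This gives the
  two identities. Next, in the sum
  \[
    N^2|\xi_t|^4=\sum_{k_1,k_2,k_3,k_4}
    \langle Y_{k_1},Y_{k_2}\rangle\langle Y_{k_3},Y_{k_4}\rangle ,
  \]
  a term has mean zero if some index occurs exactly once. At most
  $3N^2$ terms remain, and each is at most $4$. Hence
  $\E|\xi_t|^4\le12\le2^4$.
\end{proof}

\begin{lemma}\label{lem:step}
  Let $\Phi$ and $h$ be $C^2$. For a time $t$ and a point $x\in\U$, put
  \[
    Z=\sqrt N\,(M(t)-x),\qquad v=\sqrt N\,\E[Z],\qquad w=\E[ZZ^\top].
  \]
  Define $v'$ and $w'$ in the same way from
  $Z'=\sqrt N\,(M(t+1)-\Phi(x))$. If $\|Z\|_4\le C$, then
  $\|Z'\|_4\le LC+2$ and
  \begin{align}
    N\,\E[h(M(t))-h(x)]&=Dh(x)v+\tfrac12D^2h(x)\cdot w+o(1),\label{eq:h}\\
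    v'&=D\Phi(x)v+\tfrac12D^2\Phi(x)\cdot w+o(1),\label{eq:v}\\
    w'&=D\Phi(x)\,w\,D\Phi(x)^\top+\Gamma(x)+o(1).\label{eq:w}
  \end{align}
  For fixed $C$, the terms $o(1)$ tend to zero as $N\to\infty$,
  uniformly in $t$, $x$ and the initial distribution.
\end{lemma}

\begin{proof}
  Write $M=M(t)$ and $\Delta=\sqrt N\,(\Phi(M)-\Phi(x))$. Then
  $Z'=\Delta+\xi_t$ and $|\Delta|\le L|Z|$, so $\|Z'\|_4\le LC+2$.
  Since $\Delta$ is a function of $M$, Lemma~\ref{lem:noise} also gives
  \begin{equation}\label{eq:exact}
    v'=N\,\E[\Phi(M)-\Phi(x)],\qquad
    w'=\E[\Delta\Delta^\top]+\E[\Gamma(M)].
  \end{equation}

  Let $R(x,y)$ be $h(y)$ minus its second-order Taylor polynomial at
  $x$. For each $\epsilon>0$ there is a constant $c_\epsilon$ such
  that, for all $x,y\in\U$,
  \begin{equation}\label{eq:eps}
    |R(x,y)|\le\epsilon|y-x|^2+c_\epsilon|y-x|^4,\qquad
    |\Gamma(y)-\Gamma(x)|\le\epsilon+c_\epsilon|y-x|^2 .
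  \end{equation}
  Indeed, $D^2h$ and $\Gamma$ are uniformly continuous, so the
  $\epsilon$ terms suffice when $|y-x|$ is below some $\delta>0$. The
  left-hand sides are bounded, so the $c_\epsilon$ terms suffice when
  $|y-x|\ge\delta$. Taking $y=M=x+Z/\sqrt N$ gives
  \[
    N\,\E|R(x,M)|\le\epsilon C^2+\frac{c_\epsilon C^4}N,\qquad
    \E|\Gamma(M)-\Gamma(x)|\le\epsilon+\frac{c_\epsilon C^2}N .
  \]
  As $\epsilon$ is arbitrary, both left-hand sides are uniformly
  $o(1)$. The first of these estimates proves \eqref{eq:h}. By
  \eqref{eq:exact}, the case $h=\Phi$ is \eqref{eq:v}.

  Finally, $D^2\Phi$ is bounded, so
  $|\Delta-D\Phi(x)Z|\le c|Z|^2/\sqrt N$, where $c$ depends only on
  $\Phi$. Thus $\Delta$ and $D\Phi(x)Z$ have $L^2$ norms at most $LC$,
  and their $L^2$ distance is at most $cC^2/\sqrt N$. By the
  Cauchy--Schwarz inequality,
  \[
    \big|\E[\Delta\Delta^\top]-D\Phi(x)\,w\,D\Phi(x)^\top\big|
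    \le 2cLC^3/\sqrt N .
  \]
  Together with \eqref{eq:exact} and the estimate for $\Gamma$, this
  proves \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
  First start the chain at a point $m\in\U_N$. Put
  \[
    Z_t=\sqrt N\,(M(t)-\Phi_t(m)),\qquad
    v_t=\sqrt N\,\E_m[Z_t],\qquad w_t=\E_m[Z_tZ_t^\top].
  \]
  Let $C_0=0$ and $C_{t+1}=LC_t+2$. We claim that, for each $t$ and
  uniformly in $m$,
  \begin{equation}\label{eq:induction}
    \|Z_t\|_4\le C_t,\qquad v_t=V_t(m)+o(1),\qquad w_t=W_t(m)+o(1).
  \end{equation}
  This holds for $t=0$ because $Z_0=0$. Lemma~\ref{lem:step} with
  $x=\Phi_t(m)$ carries it from $t$ to $t+1$: Equations \eqref{eq:v}
  and \eqref{eq:w} are the recursion \eqref{eq:VW} up to $o(1)$, and
  their coefficients are bounded.

  Inserting \eqref{eq:induction} into \eqref{eq:h} gives
  $N\,\E_m[h(M(t))-h(\Phi_t(m))]=F_t(m)+o(1)$ uniformly in $m$, where
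  \[
    F_t(m)=Dh(\Phi_t(m))V_t(m)+\tfrac12D^2h(\Phi_t(m))\cdot W_t(m).
  \]
  Now average over the law of $M(0)$. The function $F_t$ is bounded and
  continuous on $\U$, so weak convergence gives
  $\E[F_t(M(0))]\to F_t(\mu(0))$. This is the theorem.
\end{proof}

Corollary~\ref{coro:moments} follows from \eqref{eq:induction}, since
$\E_m[M(t)]=\Phi_t(m)+v_t/N$ and
$N\operatorname{cov}_m(M(t))=w_t-v_tv_t^\top/N$.

\subsubsection{Proof of Theorem~\ref{theo:steady}}

We apply Lemma~\ref{lem:step} at $x=\mu(\infty)$, which is a fixed
point of $\Phi$ by continuity. We also use an elementary fact, proved
by iteration. If $0\le\rho<1$, $\tau\ge1$, and non-negative numbers
satisfy $u_{t+\tau}\le\rho u_t+r_t$ for all large $t$, then
\begin{equation}\label{eq:limsup}
  \limsup_{t\to\infty}u_t\le\frac1{1-\rho}\limsup_{t\to\infty}r_t .
\end{equation}

\begin{proof}[Proof of (i)]
  The relatively open sets $\Phi_s^{-1}(O)$ cover $\U$. By compactness,
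  those with $s\le S$ already cover it, for some $S\ge1$. Hence
  \begin{equation}\label{eq:global}
    |\Phi_t(m)-x|\le aL^Se^{-b(t-S)}|m-x|
    \qquad(m\in\U,\ t\ge S).
  \end{equation}
  Replace $m$ by $x+\theta(m-x)$, divide by $\theta$, and let
  $\theta\downarrow0$. This gives the same bound for
  $|A_\infty^t(m-x)|$. The vectors $m-x$ span $H$, so
  $A_\infty^t\to0$ on $H$.

  For $m\in\U$, put $g_m=(0,\Gamma(m))$ and
  \[
    \calL_m(v,w)=\Big(D\Phi(m)v+\tfrac12D^2\Phi(m)\cdot w,\;
    D\Phi(m)\,w\,D\Phi(m)^\top\Big).
  \]
  The space $\mathcal H=H\times(H\otimes H)$ contains $g_m$, because
  the rows and columns of $\Gamma(m)$ sum to zero. It is also invariant
  under $\calL_m$. To see this, differentiate $\sum_j\Phi(m)_j=1$ once
  and twice in directions of $H$ at relative interior points of $\U$,
  and extend to the boundary by continuity.

  On $\mathcal H$, the map $\calL_x$ is block triangular, with diagonal
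  blocks $A_\infty|_H$ and $A_\infty|_H\otimes A_\infty|_H$. Its
  spectral radius is therefore less than one. Choose a norm $|\cdot|_*$
  on $\mathcal H$ for which $\calL_x$ has operator norm less than some
  $\rho<1$. The equation $y=\calL_xy+g_x$, which is the system in (i),
  then has a unique solution $y_\infty\in\mathcal H$.

  Fix $m$, and put $m_t=\Phi_t(m)$ and $y_t=(V_t(m),W_t(m))$. By
  \eqref{eq:VW}, we have $y_t\in\mathcal H$ and
  \[
    y_{t+1}-y_\infty=\calL_{m_t}(y_t-y_\infty)
    +\big[(\calL_{m_t}-\calL_x)y_\infty+g_{m_t}-g_x\big].
  \]
  Since $m_t\to x$, the bracket tends to zero, and $\calL_{m_t}$ has
  norm at most $\rho$ for large $t$. By \eqref{eq:limsup},
  $y_t\to y_\infty$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
  By \eqref{eq:global}, there is $\tau\ge1$ such that
  $|\Phi_\tau(m)-x|\le\frac12|m-x|$ on $\U$. The first bound in
  \eqref{eq:induction} holds from every starting point, so the Markov
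  property gives
  $\sqrt N\,\|M(t+\tau)-\Phi_\tau(M(t))\|_4\le C_\tau$. With
  $\bar Z_t=\sqrt N\,(M(t)-x)$, it follows that
  \[
    \|\bar Z_{t+\tau}\|_4\le\tfrac12\|\bar Z_t\|_4+C_\tau .
  \]
  By \eqref{eq:limsup}, for each $N$ and all large enough $t$ we have
  $\|\bar Z_t\|_4\le C:=2C_\tau+1$. The constant $C$ does not depend on
  $N$.

  Let
  $\bar y_t=\big(\sqrt N\,\E[\bar Z_t],\E[\bar Z_t\bar Z_t^\top]\big)$,
  which lies in $\mathcal H$. At those large times, \eqref{eq:v} and
  \eqref{eq:w} give
  \[
    |\bar y_{t+1}-y_\infty|_*\le\rho\,|\bar y_t-y_\infty|_*+\varepsilon_N,
  \]
  where $\varepsilon_N\to0$ does not depend on $t$. Hence
  $\limsup_t|\bar y_t-y_\infty|_*\le\varepsilon_N/(1-\rho)$.

  Equation~\eqref{eq:h} holds at the fixed point $x$ even if $h$ is
  only twice differentiable. Indeed, for a single $x$, the first
  inequality in \eqref{eq:eps} needs only that $h$ is bounded and that
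  $R(x,y)=o(|y-x|^2)$, which is Taylor's formula with Peano remainder.
  We conclude that
  \[
    \lim_{N\to\infty}\limsup_{t\to\infty}
    \big|N\,\E[h(M(t))-h(x)]-\beta\big|=0 .
  \]
  For fixed $N$, bounded convergence gives
  $N\,\E[h(\Phi_t(M(0)))-h(x)]\to0$ as $t\to\infty$. This proves the
  first assertion of (ii). The second follows from the last display
  when $M(0)$ has law $\pi_N$.

  Finally, (iii) follows from Theorem~\ref{theo:main}, part (i), and
  the continuity of $Dh$ and $D^2h$.
\end{proof}

\section{Moment Equations for a Two-State Model}\label{sec:example}

The terms that Lemma~\ref{lem:step} discards can be seen explicitly in
the model of \cite[Section~7]{GLM}. Let $x$ be the proportion of
objects in the first of two states, let $\alpha\in(0,1)$, and take
\[
  \K=\begin{pmatrix}1-\alpha x&\alpha x\\1&0\end{pmatrix}.
\]
We keep only first coordinates, so that $\Phi(x)=1-\alpha x^2$ and
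$\Gamma(x)=\alpha x^2(1-\alpha x)$. In the notation of
Lemma~\ref{lem:step}, $\Delta=-2\alpha xZ-\alpha Z^2/\sqrt N$. The
exact identities \eqref{eq:exact} become
\begin{align*}
  v'&=-2\alpha xv-\alpha w,\\
  w'&=4\alpha^2x^2w+\E[\Gamma(M)]
      +\frac{4\alpha^2x}{\sqrt N}\,\E[Z^3]+\frac{\alpha^2}N\,\E[Z^4].
\end{align*}
For finite $N$ these equations are not closed. A bound on $\|Z\|_4$
makes the last two terms vanish as $N\to\infty$ and lets us replace
$\E[\Gamma(M)]$ by $\Gamma(x)$. What remains is \eqref{eq:VW}.

For $\alpha=3/4$, the fixed point is $x=2/3$, where $\Phi'(x)=-1$ and
$\Gamma(x)=1/6$. Starting from this point gives $W_t=t/6$.
Theorem~\ref{theo:main} applies at each fixed time, but $W_t$ has no
finite limit. The fixed point is not exponentially stable, so this case
lies outside Theorem~\ref{theo:steady}.

\section{Conclusion}\label{sec:conclusion}

For a synchronous population model with a $C^2$ mean field map, the
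refined approximation follows from the evolution of two moments of the
error, once its fourth moment is bounded. Over a finite horizon this
bound needs only the Lipschitz property of the map. An exponentially
stable global attractor keeps the fourth moment bounded at large times,
and the same one-step lemma then gives the steady-state correction.

\end{document}
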